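# CoRec: Provable Reconstruction of Training Inputs from the Sparsification Coordinates of a Wide ReLU Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) methods that combine sparsification with secure aggregation often hide the values of an update but publish the selected coordinates. FedREP (Yang et al., 2023) works in this way and leaves open how much the coordinates reveal. We answer this question for the first gradient step of a network with a sufficiently wide, Gaussian-initialized ReLU layer. We study *magnitude rules*, which rank coordinates by independent scores that favour larger magnitudes. They include top-$K$, noisy top-$K$ and the randomized rule of FedREP.

For a well-conditioned batch whose per-instance contributions have bounded dynamic range, we prove a dichotomy. Either the rule retains hardly more of the layer's update than random sparsification, or its coordinates determine every input of the layer, up to sign and scale, to a prescribed accuracy. The attacker is passive, sees no value and no sign, and need not know the rule or the rest of the network. With the other parameters fixed, a width nearly linear in the input dimension suffices, and linear width is necessary.

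That attack is an exhaustive search. For top-$K$ and the rule of FedREP we also give a polynomial-time attack, assuming a fixed number of outputs and explicit non-degeneracy conditions. It rests on an identity that turns unsigned coordinates into moments of the signed gradient.

## 1 Introduction

An FL method is expected to tolerate Byzantine clients, to communicate little and to protect the clients' data. These requirements interfere with one another. FedREP (Yang et al., 2023) reconciles them through consensus sparsification (ConSpar). Each client proposes a randomized version of its largest coordinates, the server broadcasts the union, and only the values on this union are aggregated securely. The privacy of this design depends on the coordinates being harmless.

**Sparsification with public coordinates.** Secure aggregation (Bonawitz et al., 2017) masks every transmitted entry, so a common support is the natural way to keep messages sparse. Supports can be chosen independently of the data (Ergün et al., 2021), but data-dependent supports train considerably better in the experiments of Yang et al. Individual supports can also be concealed, at an offline cost that grows with the full model dimension (Tang et al., 2026).

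**Leakage from values.** Training data can be recovered from gradients in practice (Zhu et al., 2019; Dimitrov et al., 2024), also when only the largest values or the signs are sent (Yue et al., 2023). The closest theoretical work is that of Wang et al. (2023). They prove that a small, linearly independent batch can be recovered from the real-valued gradient of a wide random network.

**Leakage from coordinates.** Less is known when values and signs are both hidden. Kato et al. (2023) infer a client's labels from top-$K$ coordinates experimentally. Hoefler et al. (2026) invert the positions of top-$K$ *activations* in collaborative inference, also experimentally. Yang et al. regard the risk from coordinates as limited, and leave its quantification open.

**Table 1.** Comparison of reconstruction results.

| Work | Observation | Recovered | Guarantee |
|---|---|---|---|
| Wang et al. (2023) | gradient values | inputs | proof, wide random layer |
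| Yue et al. (2023) | top values, or signs | inputs | empirical |
| Kato et al. (2023) | coordinates | labels | empirical |
| CoRec (this work) | coordinates | input directions | proof, wide random layer |

We study the question through a pair of attacks called CoRec (coordinate-only reconstruction). All results concern one gradient step at Gaussian initialization. The main contributions are the following:

- For well-conditioned batches with bounded dynamic range, every magnitude rule that improves noticeably on random sparsification reveals all inputs of a wide layer (Theorem 3). The depth and the loss are arbitrary. If the other clients' selections are randomized, as in FedREP, and their inputs differ from the target's, the broadcast consensus set alone suffices.
- For a scalar output and a mean gradient that is not too small, we prove an exact identity that recovers signed gradient moments from unsigned threshold information (Theorem 1).
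- For top-$K$ and ConSpar with a fixed number of outputs, we give a polynomial-time attack at polynomial width (Theorem 4). With high probability it outputs no false input, and it finds every input that meets explicit non-degeneracy conditions. We verify these conditions for two classes of batches (Corollary 1).
- We show on two-layer networks that the width must grow linearly with the input dimension (Theorem 5).

To our knowledge, these are the first proofs that the selected coordinates alone determine training inputs.

## 2 Preliminary

The model has $d$ parameters and contains a fully connected ReLU layer with $M$ neurons. Neuron $j$ has incoming weights $u_j\in\mathbb R^D$ and outgoing weights $a_j\in\mathbb R^C$. On input $x$, the layer passes $\sum_j a_j\,\mathrm{ReLU}(\langle u_j,x\rangle)$ to the rest of the network. The *coordinates of the layer* are its $MD$ incoming weights, indexed by a neuron $j$ and a feature $i$.

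Client $k\in[m]$ holds a nonempty batch $\mathcal B_k$, and there are $N$ instances in total. Let $x_n$ be the input of the layer on instance $n$. For the first layer this is the training input itself.

**Assumption 1 (Gaussian layer).** After rescaling, the pairs $(a_j,u_j)$ are independent standard Gaussian vectors, known to the attacker. Each update $g_k$ is a multiple of the gradient of the client's batch loss at this model.

This describes the first round of FedREP with one local step of SGD or momentum SGD, and is assumed throughout. By the chain rule,

$$g_{k,ji}=\langle a_j,H_{k,i}(u_j)\rangle,\qquad H_{k,i}(u)=\sum_{n\in\mathcal B_k}c_{n,i}\,\mathbf 1[\langle u,x_n\rangle>0],\qquad c_{n,i}=x_{n,i}\,e_n,\tag{1}$$

where $e_n\in\mathbb R^C$ is the back-propagated error. We absorb all scale factors into $e_n$, so that $\|x_n\|=1$. The vectors $e_n$ may depend on all the weights.

Put $\chi_x(u)=\mathbf 1[\langle u,x\rangle>0]-\frac12$. A *step function* is a function $H=b+\sum_n c_n\chi_{x_n}$. Thus $H_{k,i}$ is a step function with mean $b=\frac12\sum_{n\in\mathcal B_k}c_{n,i}$.

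**Selection rule.** Given the model and the updates, coordinate $l$ of client $k$ receives a random score $S_{k,l}$, independently over $k$ and $l$. The client publishes $\mathcal I_k=\{l:S_{k,l}\ge\lambda_k\}$. The cut-off $\lambda_k$ may depend on all scores.

**Definition 1 (Magnitude rule).** The rule is a *magnitude rule* if for every $\lambda$ there is a non-decreasing $F_{k,\lambda}:[0,\infty)\to[0,1]$, possibly depending on the updates, such that every coordinate $l$ of the layer satisfies

$$F_{k,\lambda}(|g_{k,l}|-)\le\Pr[S_{k,l}\ge\lambda]\le F_{k,\lambda}(|g_{k,l}|).$$

Here $F(s-)$ is the left limit and $F(0-)=F(0)$. We write $F_k=F_{k,\lambda_k}$.

The two bounds differ only to permit tie-breaking. Examples are random-$K$, top-$K$, thresholding, importance sampling (Wangni et al., 2018), and top-$K$ after adding Gaussian or Laplace noise.

ConSpar starts from the *top set* of the $K_0$ largest magnitudes, where $K_0=K/m$ in FedREP. It drops each element independently with probability $\alpha$, and refills the set to size $K_0$ uniformly from the coordinates not kept. The case $\alpha=0$ is top-$K$. Let $\tau$ be the smallest magnitude in the top set, and let $p$ be the fraction of the layer's coordinates in the top set. We assume $\tau>0$ and $K_0\le d/2$, and break ties by index.

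**Proposition 1.** ConSpar is a magnitude rule with $1-F(s)=\lambda$ for $s<\tau$ and $1-F(s)=\alpha\lambda$ for $s\ge\tau$. Its cut-off satisfies

$$\mathbb E|\lambda-\lambda_0|\le 8\sqrt{\frac{\ln(d+1)}{d}},\qquad\text{where}\quad \lambda_0=\frac{d-K_0}{d-(1-\alpha)K_0}\ge\frac12 .$$

**Privacy attack.** The attacker sees only $y_{ji}=\mathbf 1[(j,i)\notin\bigcup_k\mathcal I_k]$. The case $m=1$ describes a server looking at one proposal. The general case describes anyone who receives the consensus set. Batch sizes are public.

For unit vectors let $\mathrm{dist}(x,x')=\sqrt{1-\langle x,x'\rangle^2}$. An input is *$\epsilon$-recovered* if some output vector is at distance less than $\epsilon\le1$ from it.

Since $e_n$, $\tau$ and $F_k$ are random, so are some of our hypotheses. Each guarantee means that, on an event of the stated probability, the conclusion holds whenever the hypotheses do.

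## 3 Methodology

We first explain why the coordinates identify the inputs. We then show how to undo the loss of values and signs, and describe the two attacks.

### 3.1 Motivation

Each neuron is a known random probe $(a_j,u_j)$, and $y_{ji}$ is a noisy evaluation at this probe of

$$q_i(a,u)=\prod_{k=1}^m\Big(1-F_k\big(|\langle a,H_{k,i}(u)\rangle|\big)\Big).\tag{2}$$

Since $q_i$ itself depends on all the probes, we need a uniform law of large numbers. Let $\mu(\cdot)$ denote the average over a fresh Gaussian pair $(a,u)$, with everything else held fixed. Let $\mathcal A$ be the family of sets

$$\bigcap_{k=1}^m\{(a,u):|\langle a,H_k(u)\rangle|\in V_k\},$$

where $H_k$ is any step function with at most $|\mathcal B_k|$ terms and $V_k\subseteq[0,\infty)$ is downward closed.

**Lemma 1.** Let $\xi=20\sqrt{N(D+6C)\ln(M+1)/M}$. For magnitude rules and every fixed function $W$,

$$\mathbb E\sup_{i,\,A\in\mathcal A}\Big|\frac1M\sum_{j}y_{ji}\,(W\mathbf 1_A)(a_j,u_j)-\mu(q_iW\mathbf 1_A)\Big|\le\xi\sqrt{\mu(W^2)}.$$

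The same holds with $y\equiv1$ and $q\equiv1$.

Call $q(a,u)\in[0,1]$ a *cell function* on $x_1,\dots,x_N$ if it depends on $u$ only through the indicators $\mathbf 1[\langle u,x_n\rangle>0]$. Each $q_i$ is a cell function on the inputs, and its jumps locate them.

**Definition 2 (Visibility).** Let $q^+$ and $q^-$ be $q$ with the $n$-th indicator forced to $1$ and to $0$. The *visibility* of $x_n$ is $J_n(q)=\mathbb E|q^+(a,u)-q^-(a,u)|$, where $a$ is standard Gaussian and $u$ is standard Gaussian on $x_n^\perp$.

**Lemma 2.** Let $q$ and $\hat q$ be cell functions on at most $N$ vectors each. Suppose that the vector $x_n$ of $q$ is at distance at least $\epsilon$ from the other vectors of $q$ and from all vectors of $\hat q$. Then

$$\mu\big((q-\hat q)^2\big)\ge\frac{\epsilon\,J_n(q)^3}{96N}.$$

The proof crosses one hyperplane at a time, as in the usual proofs that ReLU features are linearly independent (Du et al., 2019; Oymak and Soltanolkotabi, 2020).

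### 3.2 Values from Coordinates

Consider top-$K$ with $C=1$, and measure the update in units of $\tau$. A coordinate then reports whether $|a\,h(u)|\ge1$ for a scalar step function $h$.

The known multiplier $a$ acts as a random threshold, and reweighting such thresholds is a classical device (Lewbel, 2000; Knudson et al., 2016). Two obstacles remain. The sign of $h$ is never seen, and small values of $|h|$ are seen only at exponentially rare values of $a$.

The symmetry $h(u)+h(-u)=2b$ removes both. The function

$$\Theta_b(s)=\sum_{l\ge0}\big(|s|-(2l+1)b\big)_+$$

is even and vanishes on $[-b,b]$, yet $\Theta_b(b+o)-\Theta_b(b-o)=o$ for every real $o$. With $\phi$ the standard normal density, define

$$\psi_b(a)=\frac{\mathbf 1[|a|\ge1/\Lambda]}{2a^2\phi(a)}\Big\lfloor\frac1{2b|a|}+\frac12\Big\rfloor .$$

**Theorem 1.** Let $\Lambda\ge3$, and let $h$ be a scalar step function with $|h|\le\Lambda$ and mean $b\ge1/\sqrt{\ln\Lambda}$. Then $0\le\psi_b\le\Lambda^4$, and every odd square-integrable $\Psi$ satisfies

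$$\mathbb E\big[\mathbf 1[|a\,h(u)|\ge1]\,\psi_b(a)\,\Psi(u)\big]=\tfrac12\,\mathbb E\big[h(u)\Psi(u)\big].$$

Since $h-b$ is odd, these moments together with $b$ determine $h$. The identity places no condition on the batch size or the geometry of the inputs.

### 3.3 CoRec

CoRec-Search looks for any inputs, errors and monotone functions $\hat F_k$ whose model (2) agrees with the observations on all sets in $\mathcal A$. It applies to every magnitude rule, and we make no claim about its running time.

CoRec-Tensor applies to one ConSpar proposal. It removes the effect of the randomization by an affine correction and guesses the single number $b$ on a grid. It then uses Theorem 1 to estimate a Hermite moment tensor and decomposes it. This last step follows the method of moments for two-layer networks (Janzamin et al., 2015), which Wang et al. (2023) applied to gradient values.

Finally, CoRec-Tensor keeps only candidates that predict the observed coordinates, and Lemma 2 turns this test into a certificate. Verifiable reconstruction from gradients has been studied by Diana et al. (2026). Both algorithms are given in Appendix A.

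## 4 Reconstruction Guarantees

Proofs are in Appendix B. We begin with a guarantee for a single instance.

**Theorem 2.** There is an absolute constant $c_0$ with the following property. Suppose that all clients use magnitude rules and

$$\frac{M}{\ln(M+1)}\ge c_0\,\frac{N^3(D+C)}{\epsilon^2J^6}.$$

With probability at least $0.99$, the $N$ vectors output by CoRec-Search $\epsilon$-recover every $x_n$ that is at distance at least $\epsilon$ from the other inputs and has $\max_iJ_n(q_i)\ge J$.

We give two sufficient conditions for visibility. The first allows any batch size and needs no linear independence.

**Definition 3 (Exposure).** Let $\Lambda\ge3$. Term $n$ of the step function $b+\sum_{n'}c_{n'}\chi_{x_{n'}}$ is *$\Lambda$-exposed at level $\tau$* if

$$\|c_n\|\ge\frac\tau\Lambda,\qquad \|b\|\ge\frac{\tau}{\sqrt{\ln\Lambda}},\qquad \|b\|+\frac12\sum_{n'}\|c_{n'}\|\le\Lambda\tau .$$

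**Proposition 2.** Let $q=1-F(|\langle a,H(u)\rangle|)$, where $F:[0,\infty)\to[0,1]$ is non-decreasing and jumps by at least $\gamma$ at $\tau$. If term $n$ of $H$ is $\Lambda$-exposed at level $\tau$ and no other $x_{n'}$ is parallel to $x_n$, then $J_n(q)\ge\gamma\Lambda^{-22}/24$.

The second condition ties visibility to the quality of the sparsifier. Fix a target client $k$.

**Assumption 2 (Conditioning).** The Gram matrix of $\{x_n\}_{n\in\mathcal B_k}$ has least eigenvalue at least $1/\kappa$.

**Assumption 3 (Bounded range).** Over $n\in\mathcal B_k$ and $i\in[D]$, we have $0<\max\|c_{n,i}\|\le R\min\|c_{n,i}\|$.

Assumption 3 says that the features and the errors are nonzero and have bounded dynamic range. Define the *gain* of the published set on the layer by

$$\mathrm{gain}=\frac{\sum_{(j,i)\in\mathcal I_k}g_{k,ji}^2}{\sum_{j,i}g_{k,ji}^2}-\frac{\#\{(j,i)\in\mathcal I_k\}}{MD}.$$

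The first term is the realized contraction constant of the set. The second is the expected constant of a uniformly random set of the same size. Our main result says that a noticeable gain implies reconstruction.

**Theorem 3.** There is an absolute constant $c_1$ with the following property. Let $\Gamma,\omega\in(0,1]$ and $\epsilon\le\kappa^{-1/2}$. Suppose that all clients use magnitude rules and

$$\frac{M}{\ln(M+1)}\ge\frac{D}{\epsilon^2\omega^6}\Big(\frac{2\kappa CNR}{\Gamma}\Big)^{c_1\kappa}.$$

With probability at least $0.9$, CoRec-Search $\epsilon$-recovers every input of client $k$, provided that:

1. Assumptions 2 and 3 hold;
2. $\mathrm{gain}\ge\Gamma$, or client $k$ uses ConSpar and $(1-\alpha)p(1-p)\ge\Gamma$;
3. if $m>1$, the other clients' inputs are at distance at least $\epsilon$ from those of client $k$, and $\prod_{k'\ne k}(1-\sup F_{k'})\ge\omega$.

Within this class, tuning the randomization therefore cannot keep a fixed advantage over random-$K$ and also protect the batch as the width grows.

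For ConSpar, the product in condition 3 is close to $(\alpha\lambda_0)^{m-1}$. This is about $0.19$ for $m=32$, $K=0.05d$ and $\alpha=0.95$, values tested by Yang et al. Hiding the individual proposals and publishing only their union does not remove the leak.

There is no conflict with the differential privacy theorem of Yang et al. That theorem compares top sets differing in one coordinate, whereas one training instance can change many coordinates.

We now turn to efficient reconstruction from one proposal. Call feature $i$ *$\Lambda$-regular* if $\sum_n\|c_{n,i}\|\le\Lambda\tau$ and every nonzero term of the first component of $H_{k,i}$ is $\Lambda$-exposed at level $\tau$. A regular feature *covers* the instances whose terms are nonzero. Running time counts arithmetic operations.

**Theorem 4.** Fix $C$ and an integer $\ell\ge1$. Suppose that the attacker sees one ConSpar proposal with known $\alpha<1$, and is given $\Lambda$ and $\epsilon$. If $M\ge\mathrm{poly}(N,D,\Lambda,1/\epsilon,1/(1-\alpha))$, then CoRec-Tensor runs in time $\mathrm{poly}(M)$, and with probability at least $0.95$:

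(a) every output vector is at distance less than $\epsilon$ from a true input;

(b) if the matrix with columns $x_n^{\otimes\ell}$ has $N$-th singular value at least $1/\Lambda$, every input covered by a $\Lambda$-regular feature is $\epsilon$-recovered.

Part (a) needs no assumption on the batch. The conditions of part (b) hold in the following two settings.

**Corollary 1.** Let $C=1$ and fix $p_0>0$. In each case below, one ConSpar proposal with $\alpha<1$ allows all training inputs to be $\epsilon$-recovered in polynomial time, with probability at least $0.9$. The widths need only be polynomial in the input dimension, $N$, $R$, $1/\epsilon$, $1/(1-\alpha)$ and, in (b), $1/\Delta$.

(a) *One hidden layer, arbitrary labels.* The Gram eigenvalues lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$, Assumption 3 holds, and $p_0\le p\le1/(8\sqrt\kappa)$.

(b) *Two hidden layers, label-skewed batch.* The attacked layer follows an independent Gaussian ReLU layer of width $D$, and $M\ge\mathrm{poly}(D)$. The training inputs are nonnegative unit vectors at pairwise distance at least $\Delta$. The derivatives $r_n$ of the loss in the network output satisfy $0<\max|r_n|\le R\min|r_n|$ and $|\sum_n r_n|\ge\frac12\sum_n|r_n|$. Finally, $p_0\le p\le1/50$.

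In case (b) the batch size may exceed the input dimension by any amount.

Our last result shows that the factor $D$ in Theorem 3 is needed.

**Theorem 5.** Consider a network with one hidden layer and one client using ConSpar. Let $x_n=\sigma\odot x_n^0$, where $x_n^0\in\{\pm D^{-1/2}\}^D$ are fixed and $\sigma$ is uniform on $\{\pm1\}^D$. Put

$$Q=M(N+2C)+4(NC+1)\log_2(MD+1).$$

Suppose that an attacker sees all weights and the whole published set, and outputs $N$ unit vectors. The probability that some output has absolute inner product at least $1/2$ with some input is at most $2N^2\,2^Qe^{-D/8}$.

For fixed $N$ and $C$, recovery thus requires $M=\Omega(D)$. This is so already for $N=1$, where $\kappa=R=1$. The theorem hides only the signs of the features, so it is not a privacy guarantee for narrow networks.

## 5 Conclusion

For a wide ReLU layer at Gaussian initialization, and under the stated conditions on the batch, published coordinates reveal the layer's inputs. This holds for every magnitude rule that noticeably beats random sparsification. For top-$K$ and ConSpar with a fixed number of outputs and regular features, the recovery takes polynomial time.

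The exponents and constants in our bounds are large, and we report no experiments, so we claim no attack at a particular practical width. Later rounds, several local steps, and polynomial-time recovery from the consensus set alone remain open.

## Appendix A. Details of CoRec

**Algorithm 1 (CoRec-Search).** Find unit vectors $\hat x_n$, vectors $\hat e_n\in\mathbb R^C$ and non-decreasing $\hat F_k:[0,\infty)\to[0,1]$ such that the functions $\hat q_i$ defined by (1) and (2) satisfy

$$\sup_{i,\,A\in\mathcal A}\Big|\frac1M\sum_jy_{ji}\mathbf 1_A(a_j,u_j)-\mu(\hat q_i\mathbf 1_A)\Big|\le100\,\xi .\tag{3}$$

Output $\hat x_1,\dots,\hat x_N$.

**Algorithm 2 (CoRec-Tensor).** Decrease $\epsilon$ if necessary so that $\epsilon\le1/(2\Lambda\sqrt\ell)$. Put

$$L=2\ell+1,\qquad \zeta=\frac{\epsilon}{96N}\Big(\frac{(2\Lambda)^{-22}}{24}\Big)^3 .$$

The small parameters $\eta$ and $\theta$ are chosen in Appendix B.8. Let $E=\{a:|a_2|,\dots,|a_C|\le\theta\}$, which is the whole space if $C=1$. For a function $W(a_1,u)$ define

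$$\hat\mu_i(W)=\frac1{M\Pr[E]}\sum_{j:\,a_j\in E}\frac{\lambda_0-y_{ji}}{(1-\alpha)\lambda_0}\,W(a_{j,1},u_j).$$

Let $\mathrm{He}_L(u)=(-1)^Le^{\|u\|^2/2}\nabla^Le^{-\|u\|^2/2}$ be the Hermite tensor, and let $\Phi$ be the standard normal distribution function.

For each feature $i$, each $\hat b$ in an $\eta$-grid of $[1/\sqrt{\ln\Lambda},\Lambda]$ and each $N'\le N$, repeat the following $\lceil\log_2(100D)\rceil$ times.

1. Compute $\hat T=2\,\hat\mu_i(\psi_{\hat b}\mathrm{He}_L)/\Phi^{(L)}(0)$.
2. View $\hat T$ as a $D^\ell\times D^\ell\times D$ tensor. Decompose it into rank-one terms $\hat T_1,\dots,\hat T_{N'}$ by the algorithm of Bhaskara et al. (2014).
3. Let $\hat x_n$ be the top left singular vector of the $D\times D^{L-1}$ unfolding of $\hat T_n$, and let $\hat c_n=\langle\hat T_n,\hat x_n^{\otimes L}\rangle$.
4. Put $\hat h=\hat b+\sum_n\hat c_n\chi_{\hat x_n}$ and $\hat f=\mathbf 1[|a_1\hat h(u)|\ge1]$.
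5. Output $\hat x_1,\dots,\hat x_{N'}$ if they are pairwise at distance at least $\epsilon$, every term of $\hat h$ is $2\Lambda$-exposed at level $1$, and

$$\hat\mu_i(1-2\hat f)+\frac1M\sum_j\hat f(a_{j,1},u_j)\le\frac\zeta2 .\tag{4}$$

## Appendix B. Proof Details

We use two standard facts (see Boucheron et al., 2013). First, by Sauer's lemma, affine halfspaces of $\mathbb R^r$ cut out at most $(M+1)^{r+1}$ subsets of $M$ points, and homogeneous ones at most $(M+1)^r$.

Second, let $Z_1,\dots,Z_M$ be independent, and let $\mathcal C$ cut out at most $\Pi$ subsets of any $M$ points. Symmetrization and Massart's lemma give

$$\mathbb E\sup_{A\in\mathcal C}\Big|\frac1M\sum_j\big((W\mathbf 1_A)(Z_j)-\mathbb E(W\mathbf 1_A)(Z_j)\big)\Big|\le\frac2M\sqrt{2\ln(2\Pi)\sum_j\mathbb EW(Z_j)^2}.\tag{5}$$

### B.1 Proof of Proposition 1

Give score $2$ to each kept top coordinate and an independent uniform score in $[0,1]$ to every other coordinate. The scores are independent, and the $K_0$ highest form the ConSpar set. Let $\lambda$ be the minimum of $1$ and the $K_0$-th highest score.

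For fixed $t\in[0,1]$, a score is below $t$ with probability $\alpha t$ on the top set and $t$ elsewhere. This gives $F$.

The expected number of scores below $t$ is $t(d-(1-\alpha)K_0)$, and exactly $d-K_0$ scores are below $\lambda$. Applying (5) to the $d$ scores with $\Pi=d+1$ yields

$$\frac{d-(1-\alpha)K_0}{d}\;\mathbb E|\lambda-\lambda_0|\le4\sqrt{\frac{\ln(d+1)}d}.$$

The prefactor is at least $1/2$. ∎

### B.2 Proof of Lemma 1

Let $V=N(D+6C)$. On $M$ points, $N$ unit vectors produce at most $(M+1)^{ND}$ activation patterns. Given the patterns, $\langle a_j,H_k(u_j)\rangle$ is linear in $(|\mathcal B_k|+1)C$ coefficients. The $k$-th condition defining $A$ is then an intersection of two affine halfspaces, so it cuts out at most $(M+1)^{6|\mathcal B_k|C}$ subsets. Hence $\mathcal A$ cuts out at most $(M+1)^V$ subsets.

When $\Pi\le(M+1)^{2V}$, the right side of (5) is at most $\frac\xi4\sqrt{\mu(W^2)}$. We use this bound four times.

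*Sampling of neurons.* Since $1-F_k(s)=\int_0^1\mathbf 1[F_k(s)\le v]\,dv$, each $q_i$ is an average of indicators of sets in $\mathcal A$. So (5), applied to intersections of two such sets, bounds the difference between $\frac1M\sum_j(q_iW\mathbf 1_A)(a_j,u_j)$ and $\mu(q_iW\mathbf 1_A)$. The bound is uniform over all possible $q_i$. This also proves the case $y\equiv q\equiv1$.

*Scores.* Condition on the model and the updates. Let $Z_j$ consist of $j$ and all scores of neuron $j$. The events "$(a_j,u_j)\in A$ and $S_{k,ji}<\lambda_k$ for all $k$", indexed by $i$, $A$ and the cut-offs, cut out at most $D(M+1)^{V+m}\le(M+1)^{2V}$ subsets. By (5) and Jensen's inequality, we may replace $y_{ji}$ by $\bar y_{ji}=\prod_k\Pr[S_{k,ji}<\lambda_k]$, uniformly over fixed cut-offs. The bound therefore applies to the realized cut-offs.

*Ties.* Define $q_i^-$ by (2) with the left limits of $F_k$. Then $q_i\le\bar y_{ji}\le q_i^-$ at $(a_j,u_j)$. Each $F_k$ has countably many jumps, and $\langle a,H\rangle$ has a density when $H\ne0$, so $\mu(q_i^--q_i)=0$. The function $q_i^-$ is also an average of indicators of sets in $\mathcal A$. Two applications of (5) with weight $|W|$ therefore bound $\frac1M\sum_j\big(|W|(q_i^--q_i)\big)(a_j,u_j)$.

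Adding the four bounds proves the lemma. ∎

### B.3 Proof of Lemma 2

Write $J=J_n(q)$, $\delta=\epsilon J/(4N)$ and $u=tx_n+u'$ with $u'\perp x_n$. For each of the at most $2N$ other vectors $z$, the variable $\langle u',z\rangle$ is Gaussian with standard deviation at least $\epsilon$. So the event $G$ that all these variables exceed $\delta$ in absolute value fails with probability at most $2N\delta/\epsilon=J/2$. By Jensen's inequality,

$$\mathbb E\big[(q^+-q^-)^2\mathbf 1_G\big]\ge J^2/4 .$$

On $G$, for $0<t\le\delta$, the two points $u'\pm tx_n$ differ only in the indicator of $x_n$. Thus $\hat q$ takes the same value at both, while $q$ takes the values $q^\pm$. The sum of $(q-\hat q)^2$ over the two points is at least $(q^+-q^-)^2/2$.

Since $\Pr[0<t\le\delta]\ge\delta/3$, we obtain $\mu((q-\hat q)^2)\ge\delta J^2/24$. ∎

### B.4 Proof of Theorem 1

If $\psi_b(a)\ne0$, then $1/\Lambda\le|a|\le1/b\le\sqrt{\ln\Lambda}$ and the floor is at most $1/(b|a|)$. Hence

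$$\psi_b\le\sqrt{\pi/2}\,\Lambda^{7/2}\sqrt{\ln\Lambda}\le\Lambda^4 .$$

For almost all $t>0$ we have $\Theta_b'(t)=\lfloor t/(2b)+1/2\rfloor$. Substituting $t=1/a$ gives, for $|s|\le\Lambda$,

$$\mathbb E_a\big[\psi_b(a)\mathbf 1[|as|\ge1]\big]=\int_{1/|s|}^\infty\Theta_b'(1/a)\,a^{-2}\,da=\Theta_b(s).\tag{6}$$

For $o\ge0$,

$$\Theta_b(b+o)=\sum_{l\ge0}(o-2lb)_+,\qquad\Theta_b(b-o)=\sum_{l\ge1}(o-2lb)_+ .$$

Their difference is $o$, and the case $o<0$ follows by symmetry. Since $h(-u)=2b-h(u)$ almost everywhere and $\Psi$ is odd,

$$\mathbb E[\Theta_b(h)\Psi]=\tfrac12\mathbb E\big[\big(\Theta_b(h(u))-\Theta_b(h(-u))\big)\Psi(u)\big]=\tfrac12\mathbb E[(h-b)\Psi]=\tfrac12\mathbb E[h\Psi].\qquad∎$$

### B.5 Proof of Theorem 2

By Lemma 1 and Markov's inequality, the true parameters satisfy (3) with probability at least $0.99$. Any solution then has $|\mu((q_i-\hat q_i)\mathbf 1_A)|\le200\xi$ for all $i$ and $A$. Both $q_i$ and $\hat q_i$ are averages of such indicators, so $\mu((q_i-\hat q_i)^2)\le400\xi$.

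For large $c_0$ this is less than $\epsilon J^3/(96N)$. If an input as in the statement were at distance at least $\epsilon$ from all outputs, Lemma 2 would give a contradiction. ∎

### B.6 Proof of Proposition 2

**Lemma 3.** Let $t>0$ and $B,\Lambda\ge1$. Let $H^+,H^-\in\mathbb R^C$ satisfy $t/B\le\max\|H^\pm\|\le\Lambda t$ and $\|H^+\pm H^-\|\ge t/\Lambda$. Then $t$ lies strictly between $|\langle a,H^+\rangle|$ and $|\langle a,H^-\rangle|$ with probability at least $e^{-18B^2}/(12\Lambda^4)$.

*Proof.* Scale so that $t=1$. The probability depends only on the Gram matrix of $H^\pm$, so we may work in $\mathbb R^2$. Write $a=rv$, where $v$ is uniform on the circle and $r$ has density $re^{-r^2/2}$.

Since $\sin(\pi/8)>1/3$, with probability at least $1/2$ both inequalities $|\langle v,H^+\pm H^-\rangle|\ge\frac13\|H^+\pm H^-\|$ hold. Fix such a $v$, and let $s\ge s'$ be the two numbers $|\langle v,H^\pm\rangle|$. Then

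$$s=\tfrac12\sum_\pm|\langle v,H^+\pm H^-\rangle|\ge\frac1{3B},\qquad s-s'=\min_\pm|\langle v,H^+\pm H^-\rangle|\ge\frac1{3\Lambda},\qquad s\le\Lambda .$$

Put $s''=s-1/(6\Lambda)\ge s/2$. The event holds whenever $r\in(1/s,1/s'')$. This interval lies in $[1/\Lambda,6B]$ and has length at least $1/(6\Lambda^3)$. The density of $r$ there is at least $e^{-18B^2}/\Lambda$. ∎

To prove the proposition, let $H^\pm(u)$ be $H(u)$ with the $n$-th indicator forced to $1$ and to $0$. For almost all $u\in x_n^\perp$, the values of $H^++H^-$ at $u$ and $-u$ add up to $4b$. So $\|H^++H^-\|\ge2\|b\|$ with probability at least $1/2$.

Also $H^+-H^-=c_n$. Lemma 3 therefore applies with $t=\tau$ and $B=\sqrt{\ln\Lambda}$. On its event $|q^+-q^-|\ge\gamma$, which gives the bound. ∎

### B.7 Proof of Theorem 3

**Lemma 4.** Under Assumption 2, the following hold for standard Gaussian $u$ and $n\in\mathcal B_k$.

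(a) Every step function $H$ on the client's inputs satisfies $\Pr[\|H(u)\|\ge\|c_n\|/2]\ge1/(\pi\sqrt\kappa)$.

(b) If an event determined by $(\langle u,x_{n'}\rangle)_{n'\in\mathcal B_k\setminus\{n\}}$ has probability at least $\delta$, then it has probability at least $(\delta/4)^\kappa$ for $u$ Gaussian on $x_n^\perp$.

*Proof.* Let $\beta w$, with $\|w\|=1$, be the projection of $x_n$ on the span of the client's other inputs. Assumption 2 gives $1-\beta^2\ge1/\kappa$. Both claims are immediate if the projection is zero.

(a) Condition on the projection of $u$ on that span. At least one value of the $n$-th indicator gives $\|H\|\ge\|c_n\|/2$. The less likely value has average probability $\arcsin(\sqrt{1-\beta^2})/\pi$.

(b) For $u$ Gaussian on $x_n^\perp$, the projection has covariance $I-\beta^2ww^\top$. Its density relative to the standard one is at least $\exp(-(\kappa-1)\langle u,w\rangle^2/2)$. Outside a set of standard measure $\delta/2$ we have $\langle u,w\rangle^2\le2\ln(4/\delta)$. The probability is therefore at least $\frac\delta2(\delta/4)^{\kappa-1}$. ∎

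Drop the index $k$ and scale so that $\min\|c_{n,i}\|=1$. Then $\|H_i\|\le NR$. Set

$$\delta=\frac{\Gamma^2}{2\cdot10^8\,\kappa\,C^2(NR)^4}.$$

For large $c_1$, the following hold together with probability at least $0.9$:

- the event in the proof of Theorem 2;
- the suprema in Lemma 1 with $W=1$ are at most $\delta$, both for the client's own set and for $y\equiv1$;
- $\frac1M\sum_j\|a_j\|^4\le300C^2$;
- for ConSpar, $\lambda\ge1/4$.

Let $X=|\langle a,H_i(u)\rangle|$, with $i$ uniform and $(a,u)$ Gaussian. For $v\in[0,1]$ put $U_v=\{s:F(s)>v\}$ and $\rho_v=\Pr[X\in U_v]$. Call $v$ *active* if $2\delta\le\rho_v\le1-2\delta$.

**Step 1: the active levels have measure at least $\delta$.**

Consider first the ConSpar alternative in condition 2. The levels $v\in[1-\lambda,1-\alpha\lambda)$ have $U_v=[\tau,\infty)$ and $|\rho_v-p|\le\delta$. They are active and have measure at least $\Gamma/4$.

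Now suppose that $\mathrm{gain}\ge\Gamma$ and that the claim fails. With $\bar F=\mathbb EF(X)$,

$$\mathbb E|F(X)-\bar F|\le\int_0^12\rho_v(1-\rho_v)\,dv\le5\delta .$$

Write $\mathrm{avg}$ for the average over the layer's coordinates. Let $z$ be the indicator of the client's set and $p'=\mathrm{avg}[z]$. By the bounds from Lemma 1,

$$\big|\mathrm{avg}\big[(z-\bar F)\mathbf 1[|g|\le t]\big]\big|\le7\delta\qquad\text{for all }t\in[0,\infty].$$

Hence $|p'-\bar F|\le7\delta$ and $|\mathrm{avg}[(z-p')\mathbf 1[|g|>t]]|\le14\delta$. Also $\mathrm{avg}[g^4]\le300C^2(NR)^4$. Integrating against $2t\,dt$ and splitting the integral at $T$ gives

$$\mathrm{avg}[(z-p')g^2]\le\min_{T>0}\Big(14\delta T^2+\frac{\mathrm{avg}[g^4]}{T^2}\Big)\le130\sqrt\delta\,C(NR)^2 .$$

A standard Gaussian exceeds $1/2$ in absolute value with probability above $0.6$. So by Lemma 4(a), every feature satisfies

$$\mu\big(\mathbf 1[|\langle a,H_i(u)\rangle|\ge1/4]\big)\ge0.19/\sqrt\kappa .\tag{7}$$

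It follows that $\mathrm{avg}[g^2]\ge1/(100\sqrt\kappa)$. Thus $\mathrm{gain}\le13000\sqrt{\kappa\delta}\,C(NR)^2<\Gamma$, a contradiction.

**Step 2: each active level produces a jump for every instance.**

Fix $n\in\mathcal B_k$ and an active $v$, and let $t=\inf U_v$. Define $H_i^\pm$ by forcing the $n$-th indicator. We show that, for at least a fraction $\delta$ of the features, the following has probability at least $\delta/2$ over $u$:

$$\Pr_a\big[\text{exactly one of }|\langle a,H_i^\pm(u)\rangle|\text{ lies in }U_v\big]\ge\Big(\frac{\delta}{NR}\Big)^{O(1)}.\tag{8}$$

*Case $t\ge\delta/8$.* At least a fraction $\delta$ of the features have $\Pr[X\in U_v\mid i]\ge\delta$. Fix one, and put $B=\sqrt{2\ln(4/\delta)}$. By the Gaussian tail bound, $\|H_i(u)\|\ge t/B$ with probability at least $\delta/2$. In particular $t\le BNR$.

We claim that with probability at least $\delta/2$,

$$\max\|H_i^\pm\|\ge\frac t{2B}\qquad\text{and}\qquad\|H_i^++H_i^-\|\ge1 .$$

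If $\|c_{n,i}\|\le t/B$, both follow from $\|H_i(u)\|\ge t/B$, because then $\|H_i^++H_i^-\|\ge2t/B-\|c_{n,i}\|\ge1$.

If $\|c_{n,i}\|>t/B$, the first inequality always holds. The second has probability at least $1/(\pi\sqrt\kappa)$, by Lemma 4(a) applied to $H_i^++H_i^-$ and another instance. If the batch has no other instance, then $H_i^++H_i^-=c_{n,i}$ and the second inequality always holds.

Since $\|H_i^+-H_i^-\|\ge1$, Lemma 3 with parameters $2B$ and $8NR/\delta$ now gives (8).

*Case $t<\delta/8$.* At least a fraction $\delta$ of the features have $\Pr[X\notin U_v\mid i]\ge\delta$. For such a feature, with probability at least $\delta/2$ over $u$,

$$\Pr_a\big[|\langle a,H_i(u)\rangle|\notin U_v\big]\ge\delta/2 .$$

For any $H\ne0$ we have $\Pr_a[|\langle a,H\rangle|\le t]\le t/\|H\|$. Hence $\|H_i(u)\|\le2t/\delta\le1/2$. Flipping the $n$-th indicator gives a vector of norm at least $1/2$, for which the displayed probability is at most $2t\le\delta/4$. So (8) holds with lower bound $\delta/4$.

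**Step 3: conclusion.**

The event (8) depends only on the client's other indicators. By Lemma 4(b), it has probability at least $(\delta/8)^\kappa$ on $x_n^\perp$. Moreover,

$$|F(s)-F(s')|=\int_0^1\big|\mathbf 1_{U_v}(s)-\mathbf 1_{U_v}(s')\big|\,dv ,$$

and the other clients' factors in (2) have product at least $\omega$. Integrating over the active levels and averaging over the features gives

$$\max_iJ_n(q_i)\ge\omega\,\delta^2\Big(\frac\delta8\Big)^\kappa\Big(\frac\delta{NR}\Big)^{O(1)}\ge\omega\Big(\frac{\Gamma}{2\kappa CNR}\Big)^{O(\kappa)}.$$

The client's inputs are at pairwise distance at least $\kappa^{-1/2}\ge\epsilon$. Theorem 2 completes the proof. ∎

### B.8 Proof of Theorem 4

We use the following case of Theorem 2.3 of Bhaskara et al. (2014); see also Goyal et al. (2014).

> Let $T=\sum_{n\le N'}v_n\otimes v_n\otimes w_n$ with linearly independent unit vectors $v_n$. Suppose that $P$ bounds the dimensions, the condition number of the matrix $(v_n)$, the numbers $\|w_n\|^{\pm1}$, and the reciprocal distances between the lines spanned by the $w_n$. Given $N'$ and $T$ up to entrywise error $\eta_1/\mathrm{poly}(P)$, a randomized polynomial-time algorithm returns every rank-one term within $\eta_1$, with probability at least $1/2$.

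Measure the update in units of $\tau$. Below, all polynomials may depend on $C$ and $\ell$.

**Estimation.** Let $f_i(a_1,u)$ be the probability that $|\langle a,H_i(u)\rangle|\ge1$, given $a_1$, $u$ and $a\in E$. It is a cell function on the true inputs. By Proposition 1,

$$\Big|\frac{\lambda_0-q_i}{(1-\alpha)\lambda_0}-\mathbf 1[|\langle a,H_i(u)\rangle|\ge1]\Big|\le\frac{2|\lambda-\lambda_0|}{1-\alpha},$$

and $\mathbb E|\lambda-\lambda_0|\le\xi$ because $d\ge M$. Apply both parts of Lemma 1 with weight $W\mathbf 1_E/\Pr[E]$. For every fixed $W(a_1,u)$ this gives

$$\mathbb E\sup_{i,A}\big|\hat\mu_i(W\mathbf 1_A)-\mu(f_iW\mathbf 1_A)\big|\le\frac{6\,\xi\sqrt{\mu(W^2)}}{(1-\alpha)\sqrt{\Pr[E]}},\tag{9}$$

where $A$ ranges over the sets in $\mathcal A$ that depend only on $(a_1,u)$. Also $\Pr[E]\ge(\theta/3)^{C-1}$.

We need (9) for $W=1$ and for the entries of $\psi_{\hat b}\mathrm{He}_L$ at all grid points. These entries have norm at most $\Lambda^4\sqrt{L!}$. Once $\eta$ and $\theta$ are fixed inverse polynomials, there are polynomially many such functions. By Markov's inequality and a union bound, a polynomial $M$ makes all errors smaller than any prescribed inverse polynomial, with probability at least $0.98$.

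Since $\mu(|f_i-\hat f|)=\mu(f_i(1-2\hat f))+\mu(\hat f)$, we may in particular assume that the left side of (4) is within $\zeta/4$ of $\mu(|f_i-\hat f|)$ for every possible candidate.

**Part (a).** An accepted candidate has $\mu((f_i-\hat f)^2)\le3\zeta/4$. By Proposition 2, each $\hat x_n$ has visibility at least $(2\Lambda)^{-22}/24$ in $1-\hat f$. If $\hat x_n$ were at distance at least $\epsilon$ from all inputs, Lemma 2 applied to $1-\hat f$ and $1-f_i$ would give $\mu((f_i-\hat f)^2)\ge\zeta$, a contradiction.

**Part (b).** Let $i$ be a regular feature that covers some input, and let $h=b+\sum_nc_n\chi_{x_n}$ be the first component of $H_i$. Replacing $H_i$ by $-H_i$, assume $b>0$. Put $f=\mathbf 1[|a_1h(u)|\ge1]$.

On $E$ we have $|\langle a,H_i\rangle-a_1h|\le\theta':=\theta\sqrt C\Lambda$, and we take $\theta'\le1/2$. For any $s>0$, the density of $|a_1|s$ is at most $1$ on $[1/2,\infty)$. Hence $\mu(|f_i-f|)\le2\theta'$.

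Take a grid point with $|\hat b-b|\le\eta$. Summing the changes of the nonzero terms of $\Theta$ gives $|\Theta_{\hat b}-\Theta_b|\le\eta\Lambda^3$ on $[-\Lambda,\Lambda]$. Differentiating $\mathbb E\,\mathbf 1[\langle u+v,x\rangle>0]=\Phi(\langle v,x\rangle)$ at $v=0$ gives

$$\mathbb E[\chi_x\mathrm{He}_L]=\Phi^{(L)}(0)\,x^{\otimes L},\qquad|\Phi^{(L)}(0)|=\frac{(2\ell-1)!!}{\sqrt{2\pi}}.$$

The tensor $\mathrm{He}_L$ is odd. By (6) and Theorem 1, every entry of $\hat T-\sum_nc_nx_n^{\otimes L}$ is therefore $O(\eta\Lambda^3+\sqrt{\theta'}\Lambda^4)$, up to the estimation error.

For $n\ne n'$, the singular value condition gives

$$\Lambda^{-2}\le1-|\langle x_n,x_{n'}\rangle|^\ell\le\ell\,\mathrm{dist}(x_n,x_{n'})^2 ,$$

so the inputs are at distance at least $1/(\Lambda\sqrt\ell)\ge2\epsilon$. The nonzero $|c_n|$ lie in $[1/\Lambda,\Lambda]$. The cited theorem thus applies with $v_n=x_n^{\otimes\ell}$, $w_n=c_nx_n$ and $N'$ the number of covered instances.

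For any inverse polynomial $\eta_1$, inverse polynomial $\eta$ and $\theta$ make all recovered terms accurate to $\eta_1$. By repetition, this happens for all such features with probability at least $0.99$.

Since $L$ is odd, singular vector perturbation shows that $(\hat x_n,\hat c_n)$ is within $\eta_1\mathrm{poly}(D,\Lambda)$ of $\pm(x_n,c_n)$. The sign is immaterial, because $\chi_{-x}=-\chi_x$ almost everywhere. Two halfspace indicators disagree with probability equal to their angle divided by $\pi$. Hence $|\hat h-h|\le\eta_2$ outside a set of measure $\eta_2$, where $\eta_2=\eta+\eta_1\mathrm{poly}(N,D,\Lambda)$.

The map $s\mapsto\Pr[|a_1|s\ge1]$ is $1$-Lipschitz. Therefore

$$\mu(|f_i-\hat f|)\le2\theta'+2\eta_2 .$$

Choose $\eta_1$, and then $\eta$ and $\theta$, so that this is at most $\zeta/4$. The candidate then satisfies (4). It is also $\epsilon$-separated and $2\Lambda$-exposed, so it is output, and it $\epsilon$-recovers every covered input. ∎

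### B.9 Proof of Corollary 1

We check the conditions of Theorem 4(b) with $\ell=1$. At polynomial width, with probability at least $0.98$, we have $\sum_ja_j^2\le2M$, and the empirical measure of every set in $\mathcal A$ is within a small constant of its Gaussian measure.

**(a)** Scale so that $\min|c_{n,i}|=1$. By (7), more than a fraction $1/(8\sqrt\kappa)$ of the layer's coordinates have magnitude at least $1/4$. So $\tau\ge1/4$. The eigenvalue bounds give

$$pMD\tau^2\le\sum_{j,i}g_{ji}^2\le2\kappa M\sum_ne_n^2,\qquad\sum_ib_i^2=\frac14\Big\|\sum_ne_nx_n\Big\|^2\ge\frac1{4\kappa}\sum_ne_n^2 ,$$

where $b_i$ is the mean of $H_i$. So some feature has $b_i^2\ge p\tau^2/(8\kappa^2)$. Also $|b_i|\le NR/2$. This feature is $\Lambda$-regular for $\Lambda=4NR\,e^{8\kappa^2/p_0}$, and it covers every instance.

**(b)** Let $z_n$ be the training inputs. Let $U$ be the first weight matrix, with standard Gaussian rows $v_1,\dots,v_D$. Then $x_n$ is the normalization of $\mathrm{ReLU}(Uz_n)$. Scale so that

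$$c_{n,i}=r_n\mathrm{ReLU}(\langle v_i,z_n\rangle),\qquad\sum_n|r_n|=1,\qquad\sum_nr_n\ge\tfrac12 .$$

For Gaussian $v$ put $\Sigma_{nn'}=\mathbb E[\mathrm{ReLU}(\langle v,z_n\rangle)\,\mathrm{ReLU}(\langle v,z_{n'}\rangle)]\le\frac12$. We also have

$$\mathbb E\big[\mathrm{ReLU}(\langle v,z_{n'}\rangle)\mathbf 1[\langle v,z_n\rangle>0]\big]=\frac{1+\langle z_n,z_{n'}\rangle}{2\sqrt{2\pi}},\qquad\mathbb E[v\,\mathrm{ReLU}(\langle v,z_n\rangle)]=\frac{z_n}2 .$$

Let $\delta$ be a small inverse polynomial. For polynomial $D$, by Chebyshev's inequality and the standard bound on the norm of a Gaussian matrix, the following hold with probability at least $0.98$:

- the averages over $i$ are within $\delta$ of all these expectations;
- $\|U\|\le3\sqrt D$;
- at most a fraction $2\cdot10^{-4}$ of the features have $\min_n|\langle v_i,z_n\rangle|<10^{-4}/N$.

These events do not involve the $r_n$.

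*Conditioning.* The Hermite expansion of ReLU gives $\Sigma=\sum_s\beta_sG^{\circ s}$, where $G^{\circ s}$ is the entrywise power of the Gram matrix of the $z_n$. All $\beta_s$ are nonnegative, and for even $s\ge2$,

$$\beta_s=\frac{((s-3)!!)^2}{2\pi\,s!}\ge\frac1{2\pi s^3}.$$

For even $s\ge2\ln(2N)/\Delta^2$, the off-diagonal entries of $G^{\circ s}$ are at most $1/(2N)$. Hence $\Sigma\succeq\beta_sI/2$, as in Oymak and Soltanolkotabi (2020). For small $\delta$, the matrix $(x_n)$ thus has inverse polynomial least singular value.

*Threshold.* Put $s_i=\sum_n|c_{n,i}|$. Averaging over the features,

$$\mathrm{avg}[(2b_i)^2]\le\mathrm{avg}[s_i^2]\le0.51,\qquad\mathrm{avg}[2b_i]\ge0.19 .$$

The first bound gives $p\tau^2\le2$. By Cauchy–Schwarz, at least a fraction $0.06$ of the features have $b_i\ge0.005$.

For such a feature, $H_i(u)\ge b_i$ with probability at least $1/2$, and $|a|\ge0.1$ with probability above $0.9$. So at least a fraction $0.4$ of its coordinates have magnitude at least $5\cdot10^{-4}$. Since $0.06\cdot0.4>p$, we get $\tau\ge5\cdot10^{-4}$.

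*Covering.* Fix $n$. The positive $r_{n'}$ have total mass at least $3/4$, and $\langle z_n,z_{n'}\rangle\in[0,1]$. Hence

$$\mathrm{avg}\big[2b_i\mathbf 1[\langle v_i,z_n\rangle>0]\big]\ge\frac{3/4-2/4}{2\sqrt{2\pi}}-\delta\ge0.04 .$$

By Cauchy–Schwarz, at least a fraction $7\cdot10^{-4}$ of the features have $\langle v_i,z_n\rangle>0$ and $b_i\ge0.01$. At most a fraction $10^{-4}$ have $s_i>100$. So one of the former has $s_i\le100$ and all nonzero $|c_{n',i}|\ge10^{-4}/(N^2R)$. It covers $n$ and is $\Lambda$-regular with $\Lambda=e^{O(1/p_0)}\mathrm{poly}(N,R,1/\Delta)$.

*Inversion.* If $\mathrm{dist}(\hat x,x_n)\le\delta$, then $U^\top\hat x/\sqrt D$ is within $O(\delta)$ of $\pm z_n/\sqrt2$. Running CoRec-Tensor with accuracy $\delta$ and normalizing $U^\top\hat x$ for each output therefore recovers every $z_n$. ∎

### B.10 Proof of Theorem 5

Fix the weights and let $\sigma$ vary. There are at most $2^{MN}$ activation patterns $(s_{nj})$. Given the pattern,

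$$|g_{ji}|=\Big|\sum_ns_{nj}\,x^0_{n,i}\langle a_j,e_n\rangle\Big|,$$

which depends on $\sigma$ only through $(e_n)\in\mathbb R^{NC}$.

On the layer, each of the sets $\{|g|>\tau\}$ and $\{|g|\ge\tau\}$ is cut out by two affine halfspaces. Each therefore has at most $(MD+1)^{2(NC+1)}$ possibilities. On the $MC$ output weights, the two sets together have at most $2^{2MC}$ possibilities. They determine the top set, which thus takes at most $2^Q$ values.

Fix also the random coins of ConSpar and of the attacker. The output list then takes at most $2^Q$ values. For a fixed unit vector $v$, Hoeffding's inequality gives

$$\Pr_\sigma\big[|\langle v,\sigma\odot x_n^0\rangle|\ge1/2\big]\le2e^{-D/8}.$$

A union bound over the lists, their $N$ elements and the $N$ inputs proves the theorem. ∎
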